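# A Small Free Lunch: Exact Prediction-Powered Tests and Intervals for Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered methods combine a few gold-standard labels with many pseudo-labels. Mani et al. (2025) showed that, in finite samples, PPI++ is worse than the sample mean unless the pseudo-labels clear a correlation threshold. We ask whether tests and confidence intervals must face such a threshold too. For binary labels they need not. Outside a few degenerate cases, which we list exactly, there is an exact test that is at least as powerful as the uniformly most powerful binomial test under *every* joint distribution, and strictly more powerful whenever the correlation is non-zero. With four labels and one unlabeled example, the same idea shortens the exact randomized binomial interval and improves the optimal median-unbiased estimator. We then determine how much power is available for free. We give a sharp asymptotic bound, worth an explicit $O(\sqrt n)$ extra labels, and a single test that attains it without knowing the quality of the pseudo-labels.

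## 1 Introduction

Many evaluations end in a decision about a proportion. An engineer must certify that a model's accuracy exceeds a target, or a clinician must bound the prevalence of a disease. With $n$ gold-standard labels and nothing else, the one-sided problem has a complete solution: the randomized binomial test is uniformly most powerful (UMP).

Often one also has cheap pseudo-labels, on the labeled examples and on further unlabeled ones. Prediction-Powered Inference (Angelopoulos et al., 2023a) and its tuned version PPI++ (Angelopoulos et al., 2023b) use them to sharpen inference. Asymptotically, PPI++ intervals are never wider than classical ones. Mani et al. (2025) showed that the underlying variance guarantee fails at finite $n$, because the covariance between labels and pseudo-labels must itself be estimated. In the Gaussian case, cross-fit PPI++ breaks even only at correlation $(n/2-2)^{-1/2}$. They conclude that a practitioner has to assume something about pseudo-label quality.

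Their threshold concerns squared error, whereas the promise they examine was made about confidence sets. This suggests the following question.

> *At a fixed sample size, can an exact procedure beat the best label-only procedure whenever the pseudo-labels are informative, and never lose to it?*

One expects the answer to be no. When pseudo-labels are pure noise, the Neyman–Pearson lemma leaves almost no freedom. What it does leave is the coin that the binomial test tosses at its critical value. **We show that pseudo-labels can always bias this coin in the right direction, and we find the largest gain in power that can be had for free.** Our contributions are as follows.

- In Section 4.1, we give a test based on five pseudo-labels that dominates the UMP test, with an exact formula for its gain.
- In Section 4.2, we derive exact confidence intervals and median-unbiased estimators that improve on the classical ones at every non-zero correlation.
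- In Section 4.3, we give a necessary and sufficient condition for a dominating test to exist.
- In Section 4.4, we find the sharp asymptotic gain and attain it adaptively.

## 2 Related Work

The closest work is that of Mani et al. (2025), whose analysis prompted our question. Asymptotic efficiency in this setting is studied by Zhang et al. (2019), van der Laan and van der Laan (2026), and Lee and Kim (2026). Chen et al. (2026) give large-sample power calculations.

Several methods are valid in finite samples. Csillag et al. (2025) construct prediction-powered e-values, and Tenzer et al. (2026) study betting on predictions under label and concept shift. Park et al. (2025) prove that an adaptive betting test needs no more labels than a label-only betting test, in the limit where the level tends to zero. The method of Bashari et al. (2025) never loses power at any sample size. It allows arbitrary synthetic data, and in exchange its level may rise from $\alpha$ to $\alpha+\varepsilon$. To our knowledge, no earlier method keeps level $\alpha$ and dominates the UMP label-only test at fixed $n$.

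Our benchmarks are classical (Clopper and Pearson, 1934; Stevens, 1950; Lehmann and Romano, 2005, Chapter 3). Breaking ties with other features of the data is also an old idea. Korn (1987) and Thulin (2014) use the order of the observations, and Kim and Agresti (1995) use a secondary statistic. Those methods aim to reduce the conservativeness caused by discreteness. Our aim is to exceed the fully randomized optimum.

Our sharp construction uses betting on bounded means (Waudby-Smith and Ramdas, 2024). The stakes follow the heat-equation hedge behind the game-theoretic central limit theorem (Shafer and Vovk, 2001).

## 3 Setup and Preliminaries

**Notation**: Let $P$ be any law of $(Y,F)\in\{0,1\}\times[0,1]$ with $\theta=\mathbb E Y\in(0,1)$. Real-valued pseudo-labels can first be mapped into $[0,1]$. We write $P_y$ for the law of $F$ given $Y=y$, and $Q=\theta P_1+(1-\theta)P_0$ for its marginal law. Put

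$$\Delta=\mathbb E[F\mid Y=1]-\mathbb E[F\mid Y=0]=\operatorname{Cov}(Y,F)/\operatorname{Var}(Y).$$

The standard normal distribution function is $\Phi$, and its density is $\Phi'$.

**Problem Setting**: We observe $n$ independent pairs from $P$ and, independently, $N$ pseudo-labels from $Q$. We allow $N=\infty$, meaning that $Q$ is known. A labeled example is *positive* if $Y=1$ and *negative* otherwise. Let $S$ count the positives, and let $\pi_\theta(s)=\Pr_\theta(S=s)$.

Fix $\theta_0,\alpha\in(0,1)$. We test $\theta\le\theta_0$ against $\theta>\theta_0$. A test $\varphi$ maps the data to a rejection probability, with any auxiliary randomness averaged out. Its power is $\beta_\varphi(P)=\mathbb E_P\varphi$.

**Definition 3.1 (Classical Test).** Let $c\in\{0,\dots,n\}$ and $\gamma\in[0,1)$ solve $\Pr_{\theta_0}(S>c)+\gamma\pi_{\theta_0}(c)=\alpha$. The classical test rejects if $S>c$, accepts if $S<c$, and rejects with probability $\gamma$ if $S=c$. Its power is $\beta^*(\theta)$.

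**Definition 3.2 (Free Lunch).** A test is *free* if, for every $P$,

$$\beta_\varphi(P)\le\alpha\quad\text{when }\theta\le\theta_0,\qquad \beta_\varphi(P)\ge\beta^*(\theta)\quad\text{when }\theta>\theta_0.$$

It is a *free lunch* if the second inequality is strict for some $P$.

The classical test is UMP among label-only tests, so any free lunch must come from the pseudo-labels.

## 4 Theoretical Analysis

We begin with the simplest construction and carry it over to intervals and estimators. We then show that every free test acts only on the tie $S=c$, which lets us identify the best one. All proofs are in Appendix A.

### 4.1 Warm Up: Five Pseudo-Labels

Suppose that $N\ge1$ and $2\le S\le n-2$. Let $A,A'$ be the pseudo-labels of the first two positives, $B,B'$ those of the first two negatives, and $C$ an unlabeled pseudo-label. Define

$$Z(t)=(A'-B')\,\bigl(C-tA-(1-t)B\bigr)\in[-1,1].$$

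The second factor compares the unlabeled example with what a prevalence of $t$ would predict. The first estimates the direction in which that comparison should be read.

**Proposition 4.1 (Exact Gain).** *Let $2\le c\le n-2$ and $N\ge1$. Let $\varphi$ agree with the classical test, except that it rejects with probability $\gamma+\gamma(1-\gamma)Z(\theta_0)$ when $S=c$. Then, for every $P$,*

$$\beta_\varphi(P)=\beta^*(\theta)+\gamma(1-\gamma)\,\pi_\theta(c)\,(\theta-\theta_0)\,\Delta^2.$$

This test has size exactly $\alpha$. If $\gamma>0$ and the correlation is non-zero, it errs strictly less often than the classical test on both sides of $\theta_0$.

The variance formula of Mani et al. has a gain proportional to the squared covariance and a loss from estimating that covariance. Here only the gain appears. Squared error is quadratic in the estimator and so charges for noise, while power is linear in the test and so averages noise out.

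*Remark.* Any dependence can be used. Replace each $F$ by $\mathbf 1\{F\le T\}$, with a single uniform $T$. Then $\Delta^2$ becomes $\int_0^1(P_1[0,x]-P_0[0,x])^2dx$, which vanishes only under independence.

### 4.2 Confidence Intervals and Median-Unbiased Estimation

For $u,t\in(0,1)$, let $\gamma_{u,s}(t)$ be

$$\frac{u-\Pr_t(S>s)}{\pi_t(s)}\quad\text{clipped to }[0,1].$$

This is the probability that the classical level-$u$ test rejects the value $t$ when $S=s$. With an independent uniform $U$, the classical bound is

$$L_u=\sup\{t\in(0,1):\gamma_{u,S}(t)>U\},\qquad \sup\emptyset=0.$$

It satisfies $\Pr_\theta(L_u>\theta)=u$ for all $\theta$. By the Neyman–Pearson lemma, it has the smallest tail probabilities on both sides of $\theta$ among label-only statistics with this property. Thus $L_{1/2}$ is the optimal label-only median-unbiased estimator. The Stevens interval is $[L_{\alpha/2},L_{1-\alpha/2}]$.

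Given weights $\kappa_{u,s}\in(0,1]$ for $2\le s\le n-2$, put $w_{u,s}=\kappa_{u,s}\gamma_{u,s}(1-\gamma_{u,s})$. Put $w_{u,s}=0$ for other $s$, where $Z$ is not needed. Define

$$\widetilde L_u=\sup\{t\in(0,1):\gamma_{u,S}(t)+w_{u,S}(t)Z(t)>U\}.$$

**Theorem 4.2 (No Correlation Threshold).** *Let $n\ge4$ and $N\ge1$. For every $P$ and $t\in(0,1)$,*

$$\Pr(\widetilde L_u>t)=\Pr(L_u>t)+(\theta-t)\,\Delta^2\,\mathbb E\,w_{u,S}(t).\tag{1}$$

*Moreover:*

1. *The estimator $\widetilde L_{1/2}$ is median-unbiased, and*
$$\mathbb E(\widetilde L_{1/2}-\theta)^2=\mathbb E(L_{1/2}-\theta)^2-2\Delta^2\int_0^1(t-\theta)^2\,\mathbb E\,w_{1/2,S}(t)\,dt.$$
2. *For $\alpha\le1/2$ there are explicit weights, depending only on $n$ and $\alpha$, for which $[\widetilde L_{\alpha/2},\widetilde L_{1-\alpha/2}]$ misses $\theta$ on each side with probability exactly $\alpha/2$. This interval always lies inside the Clopper–Pearson interval. Its expected length is that of the Stevens interval minus $\Delta^2\sum_{s=2}^{n-2}\pi_\theta(s)d_s$, for constants $d_s>0$.*

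Both improvements are strict exactly when the correlation is non-zero.

*Remark.* The sample mean cannot be improved in this way. Suppose that an estimator never has larger mean squared error than $S/n$. Fix $Q$ and take $F$ independent of $Y$. Unless the two estimators agree almost surely, their midpoint has strictly smaller risk than $S/n$. Averaging the midpoint over the pseudo-labels would then contradict the admissibility of $S/n$. Since $P_0,P_1\ll Q$, the estimators agree under every $P$.

### 4.3 When a Free Lunch Exists

For a test $\varphi$, write $\Psi(P)=\mathbb E_P[\varphi\mid S=c]$.

**Lemma 4.3 (Only the Tie Is Free).** *Under every $P$, a free test almost surely agrees with the classical test on $\{S\ne c\}$. Hence*

$$\beta_\varphi(P)=\beta^*(\theta)+\pi_\theta(c)\bigl(\Psi(P)-\gamma\bigr).\tag{2}$$

**Theorem 4.4 (Condition for Improvement).** *A free lunch exists if and only if $\gamma>0$, each of $c$, $n-c$ and $N$ is at least $1$, and at least two of these three numbers are at least $2$.*

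In other words, the classical test must randomize, and the tie must leave five pseudo-labels suitably spread over the three sources. No condition on their quality appears.

### 4.4 The Size of the Free Lunch

The warm-up test ignores most of the data. The next test learns a score from a small pilot sample, checks the score's orientation, and bets on it with the remaining data.

**Definition 4.5 (Betting Test).** Let $k=\lceil\sqrt n\rceil$ and $J=\lceil n^{3/4}\rceil$. Follow the classical test if $S\ne c$, $\gamma=0$, $\min(c,n-c)<2k+J$, or $N<J$. Otherwise proceed as follows, taking examples in their original order.

1. **Learn.** Let $\hat P_1,\hat P_0$ be the empirical laws of $F$ on $k$ positives and $k$ negatives, and let $\hat Q=\theta_0\hat P_1+(1-\theta_0)\hat P_0$. Divide $[0,1]$ into $2^{\lfloor(\log_2n)/4\rfloor}$ equal cells. On each cell $E$, set $g=\theta_0\hat P_1(E)/\hat Q(E)$, with $0/0=0$. Put
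$$\hat v=\theta_0\operatorname{Var}_{\hat P_1}g+(1-\theta_0)\operatorname{Var}_{\hat P_0}g+\frac nN\operatorname{Var}_{\hat Q}g+\frac1n,\qquad \lambda=\frac{\sqrt{n/\hat v}}{J}.$$

2. **Check.** Pair $k$ further positives with $k$ further negatives. Replace each pseudo-label by an independent $\operatorname{Bernoulli}(g(F))$ coin. Apply the exact randomized sign test of size $\varepsilon=\gamma(1-\gamma)/k$ to the discordant pairs, rejecting when too many have their $1$ on the positive example. Let $R$ be its rejection probability, with $R=\varepsilon$ if no pair is discordant.

3. **Bet.** Split the remaining positives, the remaining negatives and the unlabeled sample into $J$ equal blocks each, discarding remainders. Let $\bar g^1_j,\bar g^0_j,\bar g_j$ be the respective block means of $g$. If $N=\infty$, take $\bar g_j=\mathbb E_Qg$. Put
$$X_j=\lambda\bigl(\bar g_j-\theta_0\bar g^1_j-(1-\theta_0)\bar g^0_j\bigr),\qquad x_j=\sum_{i\le j}X_i,\qquad V(\tau,x)=\Phi\!\left(\frac{\Phi^{-1}(\gamma)+x}{\sqrt{1-\tau}}\right).$$
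Starting from $M_0=\gamma$, set
$$M_j=M_{j-1}+b_jX_j,\qquad b_j=\min\left\{V_x\!\left(\tfrac{j-1}J,x_{j-1}\right),\ \frac{M_{j-1}}\lambda,\ \frac{1-M_{j-1}}\lambda\right\}.\tag{3}$$

4. **Decide.** Reject with probability $\gamma+(R-\varepsilon)(M_J-\gamma)$.

The last step has the same product form as the warm-up. If the learned score points the wrong way, the mean of each factor changes sign, so their product is still favorable.

To measure the gain, fix $h>0$ and let $n/N\to\nu\in[0,\infty)$. Put $\sigma_0^2=\theta_0(1-\theta_0)$. A *local alternative* is a sequence $P^{(n)}$ with means $\theta_n=\theta_0+h\sigma_0/\sqrt n$ that converges in total variation to a law $P^{(\infty)}$. Define $\eta\ge0$ under the limit law by

$$\eta^2=\operatorname{Var}(\mathbb E[Y\mid F])/\operatorname{Var}(Y),$$

and assume $0<\eta<1$. For binary pseudo-labels, $\eta$ is the absolute correlation. Writing $\gamma_n$ for the tie probability at sample size $n$, set

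$$z=\Phi^{-1}(1-\alpha),\qquad a=\frac{h\eta}{\sqrt{1-\eta^2+\nu}},\qquad D_n=\Phi\bigl(\Phi^{-1}(\gamma_n)+a\bigr)-\gamma_n,$$

with $D_n=0$ if $\gamma_n=0$.

**Theorem 4.6 (Sharp Size).** *Along every local alternative, every sequence of free tests satisfies*

$$\beta_{\varphi_n}(P^{(n)})-\beta^*(\theta_n)\le\frac{\Phi'(z-h)}{\sigma_0\sqrt n}\,D_n+o(n^{-1/2}).\tag{4}$$

*The betting test is free for every $n$ and $N$, and it attains equality in (4) along every local alternative.*

The betting test does not depend on $h$, $\eta$ or $P^{(\infty)}$. Its gain can be expressed in labels.

**Corollary 4.7 (Value in Labels).** *Up to $o(n^{-1/2})$, the power of the betting test at $P^{(n)}$ equals that of the classical test with $n+K_n$ labels, where*

$$K_n=\left\lceil\frac{2D_n}{h\sigma_0}\sqrt n\right\rceil.$$

Thus $K_n$ has exact order $\sqrt n$ whenever $\gamma_n$ stays away from $0$ and $1$. By comparison, PPI++ with the ideal score $\mathbb E[Y\mid F]$ is asymptotically worth $n\eta^2/(1-\eta^2+\nu)$ extra labels. Only a vanishing share of that benefit is free.

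This remains true if we ask only to beat the conservative, non-randomized binomial test.

**Proposition 4.8 (Conservative Benchmark).** *Suppose that $\varphi_n$ has level $\alpha$, and that $\beta_{\varphi_n}(P)\ge\Pr_\theta(S>c)$ whenever $\theta>\theta_0$. Along every local alternative and for every $r>0$,*

$$\beta_{\varphi_n}(P^{(n)})\le\beta^*(\theta_n)+O(n^{-1/2+r}).$$

## 5 Numerical Illustration

The following values are computed from the formulas above. Take $n=20$, $\theta_0=1/2$ and $\alpha=0.05$, so that $c=14$ and $\gamma\approx0.793$. At $\theta=0.7$, the classical power is about $0.568$ and the tie has probability about $0.192$. The warm-up test adds about $0.0063\,\Delta^2$. By (2), no free test adds more than $0.040$.

For larger samples, take $\theta_0=1/2$, $h=2$, $\nu=0$ and $\gamma_n\approx1/2$. The best free lunch is then worth about $0.32\sqrt n$ labels when $\eta=0.2$, and about $0.99\sqrt n$ labels when $\eta=0.8$.

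## 6 Discussion

**What is free.** For binary labels, exact inference can be improved without any belief about pseudo-label quality, or even about the sign of the correlation. Whether a threshold is needed depends on the inferential goal.

**What is not.** A valid test that gains the equivalent of order $n$ labels must, for large $n$, lose power somewhere, even against the conservative binomial test. At that scale, the warning of Mani et al. extends from PPI++ to all tests.

**Scope.** Our procedures are randomized, as are the optimal procedures they improve. Validity and dominance hold at finite $n$. The optimality result is asymptotic and concerns one-sided tests; we do not claim that the intervals of Theorem 4.2 are the shortest possible.

## Appendix A: Proofs

We first record two lemmas and then prove the results in order. Throughout, we use the fact that, given the labels, all pseudo-labels are independent, with laws $P_1$, $P_0$ or $Q$ according to their source.

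### A.1 Useful Lemmas

**Lemma A.1 (Moments of the Ideal Score).** *For any $P$, let $m(F)=\mathbb E[Y\mid F]$, $\sigma^2=\theta(1-\theta)$, $\eta^2=\operatorname{Var}_Q(m)/\sigma^2$ and $m_y=\mathbb E_{P_y}m$. Then*

$$m_0=\theta(1-\eta^2),\qquad m_1-m_0=\eta^2,\qquad \theta\operatorname{Var}_{P_1}m+(1-\theta)\operatorname{Var}_{P_0}m=\sigma^2\eta^2(1-\eta^2).$$

*Also, $\eta$ is continuous in $P$ under total variation.*

*Proof.* We have $dP_1/dQ=m/\theta$, $dP_0/dQ=(1-m)/(1-\theta)$ and $\mathbb E_Qm^2=\theta^2+\sigma^2\eta^2$. These give the first two identities. The law of total variance gives the third. Continuity follows from $\sigma^2(1-\eta^2)=\inf_g\mathbb E(Y-g(F))^2$, where $g$ ranges over $[0,1]$-valued functions. ∎

**Lemma A.2 (Bounded Betting).** *Let $X_1,\dots,X_J$ be i.i.d. with $|X_j|\le\lambda$, let $\gamma\in(0,1)$, and define $M_j$ by (3).*

1. *We have $M_j\in[0,1]$, and $\mathbb EM_J-\gamma$ is a non-negative multiple of $\mathbb EX_1$.*
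2. *Suppose that $J\to\infty$, $\lambda\to0$, $J\,\mathbb EX_1\to a>0$, $J\operatorname{Var}X_1\to1$ and $\gamma\to\bar\gamma\in(0,1)$. Then $\liminf\mathbb EM_J\ge\Phi(\Phi^{-1}(\bar\gamma)+a)$.*

*Proof.* By induction, $b_j\ge0$ and $|b_jX_j|\le\min(M_{j-1},1-M_{j-1})$, so $M_j\in[0,1]$. Since $b_j$ depends only on the past, $\mathbb EM_J-\gamma=\mathbb EX_1\sum_j\mathbb Eb_j$. This proves part 1.

For part 2, fix $\tau\in(0,1)$ and put $j^*=\lfloor\tau J\rfloor$. The function $V$ satisfies $V_\tau=-V_{xx}/2$, and each of its derivatives is bounded on $[0,\tau]\times\mathbb R$, uniformly in $\gamma$. For $j\le j^*$, Taylor's theorem gives

$$V(\tfrac jJ,x_j)-V(\tfrac{j-1}J,x_{j-1})=V_xX_j+\tfrac12V_{xx}(X_j^2-J^{-1})+O\bigl(|X_j|^3+|X_j|/J+J^{-2}\bigr),$$

with derivatives evaluated at $((j-1)/J,x_{j-1})$.

Since $J\,\mathbb EX_1^2\to1$, the absolute remainders have total expectation $O(\lambda+J^{-1})$. The partial sums of the second term consist of a martingale with variance $O(J\,\mathbb EX_1^4)=O(\lambda^2)$ and a drift of size $O(|J\,\mathbb EX_1^2-1|)$. Let $M_j^\circ$ be the process that starts at $\gamma$ and always stakes $V_x$. Doob's inequality now gives

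$$\max_{j\le j^*}\bigl|M_j^\circ-V(j/J,x_j)\bigr|\to0\quad\text{in probability}.$$

By Kolmogorov's inequality, $\max_j|x_j|$ is bounded in probability. Hence $M_j^\circ$ stays away from $0$ and $1$ in probability, uniformly over $j\le j^*$. Meanwhile $\lambda V_x\to0$ uniformly. With probability tending to one, the caps in (3) are therefore inactive up to $j^*$, and $M_{j^*}=M_{j^*}^\circ$.

Lindeberg's theorem gives $x_{j^*}\Rightarrow\xi\sim\mathcal N(a\tau,\tau)$. By boundedness,

$$\mathbb EM_{j^*}\to\mathbb E\,\Phi\!\left(\frac{\Phi^{-1}(\bar\gamma)+\xi}{\sqrt{1-\tau}}\right)=\Phi(\Phi^{-1}(\bar\gamma)+a\tau).$$

Eventually $\mathbb EX_1>0$, so $\mathbb EM_J\ge\mathbb EM_{j^*}$. Let $\tau\uparrow1$. ∎

### A.2 Proof of Proposition 4.1: Exact Gain

The rejection probability lies in $[0,1]$ because $|Z|\le1$. Given the labels, the two factors of $Z(t)$ are independent, with means $\Delta$ and $(\theta-t)\Delta$. Hence

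$$\mathbb E[Z(t)\mid S=s]=(\theta-t)\Delta^2,\qquad 2\le s\le n-2.\tag{5}$$

Set $s=c$ and $t=\theta_0$, and multiply by $\gamma(1-\gamma)\pi_\theta(c)$. ∎

### A.3 Proof of Theorem 4.2: Intervals and Estimation

**Monotonicity.** Fix $u$ and $s$, and abbreviate $\gamma_{u,s}(t)$ to $\gamma$ and $\kappa_{u,s}$ to $\kappa$. The identity $\partial_t\Pr_t(S>s)=\pi_t(s)(n-s)/(1-t)$ gives

$$\gamma'=-(1-\gamma)\frac{n-s}{1-t}-\gamma\frac st\qquad\text{wherever }0<\gamma<1.$$

Thus $\gamma$ is continuous and non-increasing. For $2\le s\le n-2$, it falls from $1$ to $0$ across a non-empty interval, which we call its *window*. There $\gamma'\le-2$.

Let $H=\gamma+\kappa\gamma(1-\gamma)Z$. We have $|Z|\le1$, $|Z'|\le1$ and $1-|1-2\gamma|\ge2\gamma(1-\gamma)$. On the window, therefore,

$$H'=\gamma'\bigl(1+\kappa(1-2\gamma)Z\bigr)+\kappa\gamma(1-\gamma)Z'\le-3\gamma(1-\gamma)<0.$$

Off the window, and for other $s$, we have $H=\gamma$. So $H$ is continuous, non-increasing and $[0,1]$-valued, and $\{\widetilde L_u>t\}=\{H(t)>U\}$. Taking expectations and using (5) proves (1). It follows that $\widetilde L_u$ has no atom in $(0,1)$ and that $\Pr(\widetilde L_u>\theta)=u$.

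**Part 1.** Take $u=1/2$. For any $L\in[0,1]$,

$$\mathbb E(L-\theta)^2=\theta^2+\int_0^1 2(t-\theta)\Pr(L>t)\,dt.$$

Substituting (1) gives the formula.

**Part 2.** For $2\le s\le n-2$,

$$\frac{\pi_t(s-1)\pi_t(s+1)}{\pi_t(s)^2}=\frac{s(n-s)}{(s+1)(n-s+1)}\ge\frac14.$$

Hence $\pi_t(s-1)+\pi_t(s+1)\ge\pi_t(s)$, and so $\pi_t(s)\le1/2$. If $\gamma_{\alpha/2,s}(t)>0$, then

$$\Pr_t(S\ge s)<\alpha/2+1/2\le1-\alpha/2,$$

so $\gamma_{1-\alpha/2,s}(t)=1$. The window for $\alpha/2$ thus lies to the left of the window for $1-\alpha/2$, and the two endpoints are ordered. For other $s$, they are ordered because $\gamma_{u,s}$ is non-decreasing in $u$. The error probabilities now follow from (1).

If $\Pr_t(S\ge s)<\alpha/2$, then $H(t)=1$ for the lower endpoint. If $\Pr_t(S\le s)<\alpha/2$, then $H(t)=0$ for the upper endpoint. This is containment in the Clopper–Pearson interval.

It remains to choose the weights. For $u\in\{\alpha/2,1-\alpha/2\}$, put

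$$I_{u,s}=\int_0^1\gamma_{u,s}(1-\gamma_{u,s})\,dt,\qquad I_s=\min(I_{\alpha/2,s},I_{1-\alpha/2,s}),\qquad\kappa_{u,s}=I_s/I_{u,s}.$$

Both functions $w_{u,s}$ then integrate to $I_s>0$. When we integrate (1) for the two endpoints and subtract, the factor $\theta$ in $\theta-t$ cancels. The expected length changes by $-\Delta^2\sum_s\pi_\theta(s)d_s$, where

$$d_s=\int_0^1t\,\bigl(w_{1-\alpha/2,s}(t)-w_{\alpha/2,s}(t)\bigr)\,dt.$$

The two functions have equal mass on ordered windows, so $d_s>0$. ∎

### A.4 Proof of Lemma 4.3: Only the Tie Is Free

Fix $Q$. For a label vector $y$, let $\bar\varphi(y)$ be the mean of $\varphi$ when all pseudo-labels are drawn independently from $Q$. Apply Definition 3.2 to the laws $\operatorname{Bernoulli}(\theta)\otimes Q$. It shows that $\bar\varphi$ is a level-$\alpha$ label-only test, most powerful against each $\theta>\theta_0$.

The likelihood ratio is strictly increasing in $S$. By the necessity part of the Neyman–Pearson lemma, $\bar\varphi=1$ on $\{S>c\}$ and $\bar\varphi=0$ on $\{S<c\}$. Since $0\le\varphi\le1$, the same holds for $\varphi$ almost everywhere under products of $Q$. Every law with marginal $Q$ has $P_0,P_1\ll Q$, so it holds under that law too. ∎

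### A.5 Proof of Theorem 4.4: Condition for Improvement

**Sufficiency.** If $c\ge2$ and $n-c\ge2$, use Proposition 4.1. Otherwise there is a second unlabeled pseudo-label $C'$. Replace $A'-B'$ by $A'-C'$ if $n-c=1$, and by $C'-B'$ if $c=1$. These have means $(1-\theta)\Delta$ and $\theta\Delta$, so the gain is only multiplied by a positive factor.

**Necessity.** Let $\varphi$ be free. If $\gamma=0$, then (2) forces $\Psi=0$ under each independent law with mean $\theta_0$. Absolute continuity gives $\Psi\equiv0$, so there is no gain.

Now suppose that the condition on $c$, $n-c$ and $N$ fails. Fix a law $P^*$ with mean $\theta^*>\theta_0$, and put $Q_p=(1-p)P_0^*+pP_1^*$. Let $G(p_1,p_0,p)$ be $\mathbb E[\varphi\mid S=c]-\gamma$ when the positive, negative and unlabeled pseudo-labels have laws $Q_{p_1}$, $Q_{p_0}$ and $Q_p$. This is a polynomial, with degrees at most $c$, $n-c$ and $N$ in the respective variables. If $N=\infty$, we fix $p=\theta^*$ throughout and treat $G$ as a polynomial in $p_1,p_0$. Since $G(1,0,\theta^*)=\Psi(P^*)-\gamma$, it suffices to show that $G\equiv0$.

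For $p\in(0,1)$ and small $e$ of either sign, set

$$p_1=p+(1-\theta)e,\qquad p_0=p-\theta e.\tag{6}$$

The law with mean $\theta$ and conditionals $Q_{p_1},Q_{p_0}$ has marginal $Q_p$. By (2), $G\ge0$ at (6) when $\theta>\theta_0$, and $G\le0$ there when $\theta=\theta_0$. By continuity, $G=0$ in the latter case.

Thus $G$ vanishes on a relatively open part of the zero set of $\ell=p-\theta_0p_1-(1-\theta_0)p_0$. It follows that $G=\ell q$ for a polynomial $q$. If $q\ne0$, its degree in each variable is one less than that of $G$.

If one of $c$, $n-c$, $N$ is zero, this forces $q=0$. Otherwise two of them equal one, so $q$ depends on at most one variable, and is constant if $N=\infty$. At (6) we have $\ell=(\theta-\theta_0)e$. Fix $\theta>\theta_0$ and hold the remaining variable at any value in $(0,1)$, adjusting $p$ if needed. Then $eq\ge0$ for both signs of $e$, so $q=0$. ∎

### A.6 Proof of Theorem 4.6: Sharp Size

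The central limit theorem gives $c=n\theta_0+z\sigma_0\sqrt n+o(\sqrt n)$. By Stirling's formula,

$$\pi_{\theta_n}(c)=\frac{\Phi'(z-h)+o(1)}{\sigma_0\sqrt n}.$$

By (2), we need only compare $\Psi(P^{(n)})$ with $\Phi(\Phi^{-1}(\gamma_n)+a)$. The latter extends continuously to $\gamma_n\in[0,1]$. Passing to subsequences, we may assume that $\gamma_n\to\bar\gamma\in[0,1]$.

#### A.6.1 Upper bound

We construct a nearby null law. Apply Lemma A.1 to $P^{(n)}$, writing $\theta,\sigma,m,m_y,\eta_n$ for its quantities. Then $\eta_n\to\eta$. Put $\nu_n=n/N$ and

$$\zeta=\frac{\theta-\theta_0}{\sigma^2(1-\eta_n^2+\nu_n)}=O(n^{-1/2}).$$

For large $n$, define $P'$ to have mean $\theta_0$ and conditionals

$$\frac{dP_1'}{dP_1^{(n)}}=1+\zeta\frac{\theta}{\theta_0}(m-m_1),\qquad \frac{dP_0'}{dP_0^{(n)}}=1+\zeta\frac{1-\theta}{1-\theta_0}(m-m_0).$$

Lemma A.1 gives $m(m-m_1)+(1-m)(m-m_0)=(1-\eta_n^2)(m-\theta)$. The marginal of $P'$ therefore satisfies

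$$\frac{dQ'}{dQ^{(n)}}=1-\frac{\theta-\theta_0}{\sigma^2}(m-\theta)+\zeta(1-\eta_n^2)(m-\theta)=1-\zeta\nu_n(m-\theta).$$

In particular $Q'=Q^{(n)}$ when $N=\infty$, so the argument covers tests that know the marginal.

Given $S=c$, the log-likelihood ratio of $P'$ to $P^{(n)}$ is $\Lambda_n=\sum_i\log(1+\xi_i)$, with one term per pseudo-label, listed by source. Under $P^{(n)}$, the $\xi_i$ are independent, centered and uniformly $O(n^{-1/2})$. Since $c/n\to\theta_0$, Lemma A.1 gives

$$\sum_i\operatorname{Var}\xi_i=n\zeta^2\sigma^2\eta_n^2(1-\eta_n^2+\nu_n)+o(1)\to a^2.$$

Expanding the logarithm and applying Lindeberg's theorem yields $\Lambda_n\Rightarrow\Lambda\sim\mathcal N(-a^2/2,a^2)$.

A free test has $\Psi(P')\le\gamma_n$ by (2). For any $b>0$, it follows that

$$\Psi(P^{(n)})\le b\gamma_n+\mathbb E\bigl[(1-be^{\Lambda_n})_+\mid S=c\bigr]\to b\bar\gamma+\mathbb E(1-be^\Lambda)_+.$$

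Write $\Lambda=a^2/2-aW$ with $W\sim\mathcal N(a,1)$. If $0<\bar\gamma<1$, choose $b$ so that $be^\Lambda<1$ exactly when $W>-\Phi^{-1}(\bar\gamma)$. The limit then equals $\Phi(\Phi^{-1}(\bar\gamma)+a)$. For $\bar\gamma=0$ let $b\to\infty$, and for $\bar\gamma=1$ let $b\to0$. This proves (4).

#### A.6.2 The betting test is free

If $R\ge\varepsilon$, the rejection probability lies between $\gamma$ and $M_J$. Otherwise it is within $\varepsilon\le\min(\gamma,1-\gamma)$ of $\gamma$. In both cases it lies in $[0,1]$.

Let $\mathcal G$ consist of the labels and the pilot sample of step 1, and put $\Delta_g=\mathbb E_{P_1}g-\mathbb E_{P_0}g$. Given $\mathcal G$, steps 2 and 3 are independent, so

$$\Psi(P)-\gamma=\mathbb E\Bigl[\bigl(\mathbb E[R\mid\mathcal G]-\varepsilon\bigr)\bigl(\mathbb E[M_J\mid\mathcal G]-\gamma\bigr)\Bigm|S=c\Bigr].\tag{7}$$

The probabilities of the two kinds of discordant pair differ by $\Delta_g$. The sign test has exact size and monotone power. Hence the first factor in (7) is non-negative when $\Delta_g\ge0$ and non-positive when $\Delta_g\le0$.

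Given $\mathcal G$, the $X_j$ are i.i.d. and bounded by $\lambda$, with mean $\lambda(\theta-\theta_0)\Delta_g$. By Lemma A.2, the second factor is a non-negative multiple of $(\theta-\theta_0)\Delta_g$.

Consequently $\Psi(P)\ge\gamma$ when $\theta\ge\theta_0$, and $\Psi(P)\le\gamma$ when $\theta\le\theta_0$. The test is free.

#### A.6.3 The betting test attains the bound

If $\bar\gamma\in\{0,1\}$, then $D_n\to0$, and every free test attains (4). Assume $0<\bar\gamma<1$. All limits below are in probability under $P^{(n)}$, given $S=c$.

There are at most $n^{1/4}=o(k)$ cells. Together with convergence in total variation, this gives

$$\sum_E\bigl|\hat P_y(E)-P_y^{(\infty)}(E)\bigr|\to0,\qquad y=0,1.\tag{8}$$

Now let $m$ be the ideal score of $P^{(\infty)}$, and let $\bar m$ be its cellwise average under $Q^{(\infty)}$. On a cell $E$,

$$Q^{(\infty)}(E)(g-\bar m)=g(1-\theta_0)P_0^{(\infty)}(E)-(1-g)\theta_0P_1^{(\infty)}(E).$$

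The right side vanishes if each $P_y^{(\infty)}$ is replaced by $\hat P_y$. Thus (8) gives $g-\bar m\to0$ in $L^1(Q^{(\infty)})$. The cells are dyadic, so $\bar m\to m$ in the same space by martingale convergence.

The score $g$ is bounded and constant on cells. Its first two moments under both $\hat P_y$ and $P_y^{(n)}$ therefore converge to those of $m$ under $P_y^{(\infty)}$. Lemma A.1 gives

$$\Delta_g\to\eta^2,\qquad \hat v\to\sigma_0^2\eta^2(1-\eta^2+\nu)>0.$$

In step 2, the difference between the two discordant counts has conditional mean $k\Delta_g$ and variance at most $k$. By Hoeffding's inequality, $R=1$ once this difference exceeds $\sqrt{2k\log(1/\varepsilon)}=o(k)$. So $\mathbb E[R\mid\mathcal G]-\varepsilon\to1$.

In step 3, the block sizes are asymptotic to $\theta_0n/J$, $(1-\theta_0)n/J$ and $N/J$. Therefore

$$\lambda\to0,\qquad J\operatorname{Var}(X_1\mid\mathcal G)\to1,\qquad J\,\mathbb E[X_1\mid\mathcal G]=\frac{h\sigma_0\Delta_g}{\sqrt{\hat v}}\to a.$$

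Place the samples for different $n$ on a product space. Every subsequence then has a further subsequence along which these limits hold almost surely. Apply Lemma A.2 conditionally, and then Fatou's lemma to the non-negative integrand in (7). We obtain

$$\liminf\Psi(P^{(n)})\ge\Phi(\Phi^{-1}(\bar\gamma)+a),$$

which matches the upper bound. ∎

### A.7 Proof of Corollary 4.7: Value in Labels

With $n'$ labels, the classical test rejects for large values of $S+U-1/2$. Write $\sigma_\theta^2=\theta(1-\theta)$. Uniformly in $x$, and in $\theta$ on compact subsets of $(0,1)$,

$$\Pr_\theta\!\left(\frac{S+U-1/2-n'\theta}{\sigma_\theta\sqrt{n'}}\le x\right)=\Phi(x)+\frac{(1-2\theta)(1-x^2)\Phi'(x)}{6\sigma_\theta\sqrt{n'}}+O(1/n').\tag{9}$$

When $n'\theta+x\sigma_\theta\sqrt{n'}$ is a half-integer, this is the continuity-corrected binomial Edgeworth expansion (Uspensky, 1937, Chapter VII). Between such points the left side is linear, and interpolation costs $O(1/n')$.

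Take $n'=n+K$ with $K=O(\sqrt n)$, so that $(n')^{-1/2}=n^{-1/2}+O(1/n)$. By (9), the standardized critical values under $\theta_0$ satisfy $z_n=z+O(n^{-1/2})$ and $z_{n'}=z_n+O(1/n)$. Standardized under $\theta_n$ instead, the critical value is

$$y_{n'}=\frac{\sigma_0}{\sigma_{\theta_n}}\Bigl(z_{n'}-h\sqrt{n'/n}\Bigr).$$

Thus $y_n=z-h+O(n^{-1/2})$ and $y_{n'}-y_n=-hK/(2n)+O(1/n)$. Applying (9) again, the extra labels raise the power by

$$\Phi'(z-h)\,\frac{hK}{2n}+O(1/n).$$

For $K=K_n$, this agrees with the right side of (4). ∎

### A.8 Proof of Proposition 4.8: Conservative Benchmark

Define $\bar\varphi$ as in Section A.4. For a label vector $y$ with sum $s>c$, the power assumption gives

$$\bigl(1-\bar\varphi(y)\bigr)\theta^s(1-\theta)^{n-s}\le\Pr_\theta(S\le c)=O\bigl((1-\theta)^{n-c}\bigr)\qquad\text{as }\theta\uparrow1.$$

Hence $\bar\varphi(y)=1$. By absolute continuity, $\chi=\varphi_n-\mathbf 1\{S>c\}$ lies in $[0,1]$ almost surely under every law. Under the null law $P'$ of Section A.6.1, the level constraint gives

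$$\mathbb E_{P'}\chi\le\gamma_n\pi_{\theta_0}(c)=O(n^{-1/2}).$$

Let $\mathcal L$ be the full-data likelihood ratio of $P^{(n)}$ to $P'$. Under $P'$, it is a product of independent factors with mean one. The $n$ labeled factors are uniformly $1+O(n^{-1/2})$. When $N<\infty$, the $N$ unlabeled factors are uniformly $1+O(\nu_nn^{-1/2})$. For each fixed $p>1$, it follows that $\mathbb E_{P'}\mathcal L^p\le\exp(O(1+\nu_n))=O(1)$. Hölder's inequality yields

$$\mathbb E_{P^{(n)}}\chi\le(\mathbb E_{P'}\mathcal L^p)^{1/p}(\mathbb E_{P'}\chi)^{1-1/p}=O\bigl(n^{-1/2+1/(2p)}\bigr).$$

Take $p$ large and use $\Pr_{\theta_n}(S>c)\le\beta^*(\theta_n)$. ∎
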